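\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}

\title{An Amdahl Law for Adaptive Samplers:\\
Proposal Overlap Determines the Cost of Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive samplers for simulation-based inference build each proposal from the results of earlier simulations. To use many workers, they either wait at generation barriers or propose from an incomplete history, which changes the algorithm.
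We determine how much waiting adaptivity requires in the worst case, assuming only that the proposals lie in a given class. The answer is governed by $\Omega_n=\sup\E\int\max_{i\le n}\Delta_iq_i$, where the $q_i$ range over the class and the $\Delta_i$ are runtimes with mean $\mu$. This is the usual barrier cost with the maximum taken separately at each parameter value. For every class, runtime distribution, run length $n$ and number of workers $W$, we find the optimal expected wall-clock time up to a logarithmic factor, and up to a constant when runtimes have bounded ratio. Parallel efficiency is close to one for $W\ll n\mu/\Omega_n$, and this threshold is sharp up to the same factor. With constant runtimes, the limiting speed-up is exactly $\min\{W,1/\gamma\}$, where $\gamma$ measures how far the class is from being uniformly integrable.
The upper bounds come from a countdown rule that turns candidates drawn from stale proposals into exact draws from later ones, without weights or rejections. The lower bound on the cost of adaptivity also applies to methods that give up exactness. In particular, any sampler whose proposals are bounded by a fixed multiple of the prior, including a single ABC-MCMC chain, scales to the same order of workers as rejection ABC while its output keeps the sequential law.
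\end{abstract}

\section{Introduction}\label{sec:introduction}

Most efficient methods of approximate Bayesian computation (ABC) are adaptive: the distribution of the next parameter depends on the simulations already run. Examples are ABC population Monte Carlo (ABC-PMC) \citep{beaumont2009}, ABC Markov chain Monte Carlo (ABC-MCMC) \citep{marjoram2003} and samplers based on adaptive multiple importance sampling (AMIS) \citep{cornuet2012}. This dependence is expensive in parallel. A sampler that collects $W$ simulations before it adapts pays for the longest of $W$ runtimes every time.

\citet{herold2026} measured this penalty at up to $400\times$ and avoided it with a generation-free sampler, in which each worker proposes from the results that have reached it. The resulting algorithm depends on the machine. Its proposals cannot be rebuilt exactly from the log, which contributes to the \emph{fidelity ratio} that tilts its limiting posterior. Nor is there a guarantee that $n$ steps taken from stale histories make as much progress as $n$ sequential ones. Their work raises a question that concerns all of these samplers: how much waiting does adaptivity itself require?

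We answer it for arbitrary adaptation rules with proposals in a class $\Q$. The proposals need not converge, change slowly or depend continuously on the history. Let $\Delta_1,\Delta_2,\dots$ be independent runtimes, and define the \emph{localized barrier cost}
\begin{equation}
\Omega_n=\sup_{q_1,\dots,q_n\in\Q}\ \E\int\max_{i\le n}\Delta_i\,q_i(\theta)\,d\theta .
\label{eq:omega}
\end{equation}
If the $q_i$ form $n/W$ generations with disjoint supports, the expectation equals $(n/W)\,\E\max_{i\le W}\Delta_i$, the cost of one barrier per generation. If all $q_i$ are equal, it is $\E\max_{i\le n}\Delta_i$, the cost of a single barrier at the end. We show that $\Omega_n$ governs the unavoidable waiting in general. Informally, a sampler pays for one barrier per region it can visit, however often it adapts.

There are four contributions:
\begin{enumerate}
\item An executor that runs any sequential sampler with proposal densities on asynchronous workers and preserves the law of its whole history, even when runtimes depend on the outputs (\S\ref{sec:method}, Theorem~\ref{thm:exact}).
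\item The optimal worst-case time for every proposal class and runtime distribution, up to at most a logarithmic factor, and the resulting critical number of workers (Theorem~\ref{thm:main}, Corollary~\ref{cor:critical}).
\item The exact limiting speed-up under constant runtimes (Theorem~\ref{thm:amdahl}), and a lower bound that also covers inexact methods (Theorem~\ref{thm:inexact}).
\item Bounds that depend on the proposals actually used and need no class to be fixed in advance (Proposition~\ref{prop:learned}).
\end{enumerate}

\section{Background and Related Work}\label{sec:background}
A \emph{sequential sampler} chooses a proposal density $q_i$ from the history $\mathcal H_{i-1}=(\theta_j,Y_j)_{j<i}$, draws $\theta_i\sim q_i$, and calls the simulator at $\theta_i$ to obtain an output $Y_i$. In ABC the output is a summary or a discrepancy. In ABC-PMC the proposal changes once per generation, and in ABC-MCMC it is centered on the current state. In the one-worker version of the sampler of \citet{herold2026}, it is a mixture centered on the $k$ best particles. Estimates are computed from $\mathcal H_n$ and the sampler's own randomness, so a parallel execution that preserves their law inherits the guarantees of the sequential method.

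\paragraph{Changing the sampler.} Look-ahead scheduling \citep{alamoudi2024} lets idle workers draw from a preliminary proposal for the next generation and accounts for this with weights. \citet{herold2026} dispense with generations and reweight against an approximation of the cumulative proposal mixture. The same mixture appears in our method with a different role: it decides when a simulation enters the history.

\paragraph{Exact parallel execution.} Prefetching \citep{brockwell2006} evaluates the tree of future states of a Metropolis chain. Its speed-up is logarithmic in $W$ unless the decisions can be predicted \citep{angelino2014}. \citet{grazzi2025} use Picard iteration to obtain linear speed-up, up to logarithms, on $O(\sqrt d)$ processors for random-walk Metropolis on smooth $d$-dimensional targets. Related couplings parallelize single-site dynamics \citep{liu2022} and sampling from autoregressive and diffusion models \citep{anari2025}. These results use the structure of a particular process to guess its future. Our executor makes no guess about the next proposal.

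\paragraph{Queues and Poisson processes.} The closest precursor is the reduction of \citet{joulani2013} for online learning with delays. It keeps one queue of results per action and runs an undelayed algorithm on the queues. It is stated for finitely many actions and delays independent of the outcomes. On a continuous space no parameter is requested twice, so we replace the queues by the \emph{soft local times} of \citet{popov2015}, which read a dependent sequence off one Poisson process. \citet{miller2020} use Poisson processes to reuse simulations across rounds and analyses. \citet{haghtalab2021} embed $n$ adaptive draws with densities at most $\Gamma\pi$ into $O(\Gamma n\log n)$ independent draws from $\pi$, with high probability. Our analysis also uses the list-scheduling argument of \citet{graham1966}, and our hard instance is a form of pointer chasing \citep{nisan1993}. With unit runtimes, \eqref{eq:omega} is the largest Shtarkov sum \citep{shtarkov1987} of $n$ members of $\Q$. To our knowledge, its role in parallel time and the matching bounds below are new.

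\section{Method}\label{sec:method}

\subsection{Overview}
The executor separates simulating a candidate from showing it to the sampler. Candidates are drawn from the current proposal and sent to the workers at once. Each also receives a \emph{countdown}, which runs at a rate equal to the current proposal density at the candidate's location. The candidate whose countdown expires first is the sampler's next draw. It is \emph{committed} to the history as soon as its simulation has finished. If countdowns are long, the simulation has usually finished already.

\subsection{Pool and stock (steps 1 and 2)}
The \emph{pool} holds the uncommitted candidates as pairs $(\theta,h)$, with $h$ the countdown. Its size is set by a \emph{stock} $B_i:\Theta\to[0,\infty)$, an integrable function chosen together with $q_i$ from the committed history, with $0=B_0\le B_1\le B_2\le\cdots$. Whenever the stock grows, the region between the old and the new stock is filled with a unit-intensity Poisson process. Our main results use a constant stock, which is filled once at the start.

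\subsection{Countdown (steps 3 to 5)}
Countdowns run on a virtual clock that is unrelated to wall-clock time. During step $i$, each countdown decreases at rate $q_i(\theta)$. Meanwhile new candidates are drawn from $q_i$ at rate one, each starting at $B_i(\theta)$. The step ends when a countdown reaches zero. For a kernel truncated to the prior box, one may use the untruncated density and discard draws outside the box. This only rescales the clock, so the truncation constant is not needed.

\subsection{Update loop}
Algorithm~\ref{alg:executor} collects these steps. Every candidate added to the pool also joins a job queue, and a free worker takes any job in that queue. A minimum over an empty set is $\infty$, as is $h/0$.

\begin{algorithm}[h]
\caption{Step $i$ of the countdown executor}\label{alg:executor}
\begin{algorithmic}
\Require Committed history $\mathcal H_{i-1}$, pool $\mathcal P$, previous stock $B_{i-1}$
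\State (1) compute $q_i$ and $B_i$ from $\mathcal H_{i-1}$
\State (2) add to $\mathcal P$ a unit-intensity Poisson process on $\{(\theta,h):B_{i-1}(\theta)<h\le B_i(\theta)\}$
\State (3) for the successive times $t$ of a rate-one Poisson process, while $t\le\min_{\mathcal P}h/q_i(\theta)$:
\State \qquad draw $\theta'\sim q_i$ and add $(\theta',\,B_i(\theta')+t\,q_i(\theta'))$ to $\mathcal P$
\State (4) $\xi_i\gets\min_{\mathcal P}h/q_i(\theta)$; remove the minimizer $\theta_i$; lower every other $h$ by $\xi_i\,q_i(\theta)$
\State (5) when the output $Y_i$ of $\theta_i$ is available, append $(\theta_i,Y_i)$ to the history
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}\label{sec:theory}
We first show that Algorithm~\ref{alg:executor} is exact and bound the wall-clock time $T$ of its $n$-th commit. We then compare it with all other executors. The proofs are in Appendix~\ref{app:proofs}. The parameter space $\Theta$ is standard Borel with a $\sigma$-finite measure $d\theta$.

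\paragraph{Assumptions.}
\begin{assumption}[simulator]\label{ass:sim}
A call at $\theta$ has an output and a duration $(Y,D)\sim P(\cdot\mid\theta)$, drawn afresh for each call. At every $\theta$, the duration is stochastically dominated by a distribution $F$ on $[0,\infty)$ with mean $\mu\in(0,\infty)$.
\end{assumption}
\begin{assumption}[sampler]\label{ass:sampler}
Each $q_i$ is a probability density and a measurable function of $\mathcal H_{i-1}$ and an independent seed.
\end{assumption}
\begin{assumption}[machine]\label{ass:machine}
Each of $W$ workers runs one call at a time, without interruption. Only simulator calls take time. Calls that are unfinished when the run ends are abandoned.
\end{assumption}

These assumptions hold throughout. The output and the duration may be arbitrarily dependent. With $\Delta,\Delta_1,\Delta_2,\dots$ independent with law $F$, write
\[
M_n=\E\max_{i\le n}\Delta_i,\qquad
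x_r=\sup\{x:\Prob(\Delta\ge x)\ge1/r\}\quad(r\ge1),\qquad
\Gamma_n=\sup_{q_1,\dots,q_n\in\Q}\int\max_{i\le n}q_i .
\]
Then $M_n\le\Omega_n\le\min\{\Gamma_nM_n,\,n\mu\}$. We write $D_i$ for the duration of the $i$-th committed call and $T_{\rm seq}=\E\sum_{i\le n}D_i\le n\mu$.

\begin{theorem}[exactness]\label{thm:exact}
For every stock, the history committed by Algorithm~\ref{alg:executor} and the sampler's seed have the same joint law as in the sequential run. With all random seeds and the stock rule held fixed, the history does not depend on $W$ or on the order in which calls finish.
\end{theorem}

\begin{proposition}[time with a given stock]\label{prop:time}
Let $B_i=g_i/\delta$ for a constant $\delta>0$. Let $J=1+\#\{2\le i\le n:g_i\ne g_{i-1}\}$, and let $Z$ be the sum of the $J$ largest of $D_1,\dots,D_n$. Then
\begin{equation}
\E T\le\frac{T_{\rm seq}}W+\delta n+\frac{\mu\,\E\int g_n}{\delta W}+\E\sum_{i\le n}\Phi(q_i,g_i)+\E Z,
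\qquad \Phi(q,g):=\E\int(\Delta q-g)^+ .
\label{eq:time}
\end{equation}
For a constant stock, $\E Z\le M_n$.
\end{proposition}

The third term is the cost of the stock left over at the end. The fourth accounts for simulations that outlast their countdown. Neither involves the speed at which the proposals change.

To state optimality, call an \emph{executor} any randomized rule that starts calls at parameters of its choice, using the results received so far, and ends by listing $n$ distinct finished calls. For every simulator, the list must have the law of the sequential history. The executor may know the sampler, $\Q$, $F$, $n$ and $W$, but it accesses the simulator only through calls. Let $T^\star$ be the infimum over executors of the worst expected time, over all samplers with proposals in $\Q$ and all simulators satisfying Assumption~\ref{ass:sim}.

\begin{theorem}[optimal wall-clock time]\label{thm:main}
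For every nonempty $\Q$ and all $F$, $n$ and $W$,
\begin{equation}
\frac{\Psi}{270\,\kappa}\le T^\star\le3\Psi,
\qquad
\Psi:=M_n+\min_{m\ge n}\Bigl\{\frac{m\mu}W+\frac nm\,\Omega_m\Bigr\},
\label{eq:main}
\end{equation}
with $\kappa=2\log_2(4nW)$. Algorithm~\ref{alg:executor} with a constant stock attains the upper bound. The logarithm can be removed in two cases.
\begin{enumerate}
\item[(a)] If $F$ is supported in $[a,b]$ with $a>0$, one may take $\kappa=b/a$.
\item[(b)] If $\Q=\{q:q\le\Gamma\pi\}$ for an atomless prior $\pi$ and an integer $\Gamma\ge1$, and $M_r\le c\,x_r$ for all integers $r\ge2$, one may take $\kappa=10c$.
\end{enumerate}
\end{theorem}

The tail condition in (b) holds for exponential, lognormal and finite-mean Pareto runtimes. In $\Psi$, the integer $m$ is the order of the total number of calls: additional calls reduce the waiting until the two costs balance. The balance moves away from $m=n$ at a critical machine size.

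\begin{corollary}[critical number of workers]\label{cor:critical}
Let $W_c=n\mu/\Omega_n$. With $\kappa$ as in Theorem~\ref{thm:main}, the parallel efficiency satisfies
\[
\frac1{1+2\sqrt{W/W_c}+3W/W_c}\ \le\ \frac{n\mu}{W\,T^\star}\ \le\ 43\sqrt{\frac{\kappa\,W_c}W}.
\]
\end{corollary}

For long runs with constant runtimes, the speed-up can be computed exactly. Define
\[
\gamma=\inf_{g\ge0,\ \int g<\infty}\ \sup_{q\in\Q}\int(q-g)^+\ \in[0,1].
\]
This is the share of a proposal that can escape any fixed envelope. It vanishes exactly when $\Q$ is uniformly integrable.

\begin{theorem}[Amdahl law]\label{thm:amdahl}
Suppose that every call takes one unit of time. For every nonempty $\Q$ and every $W$,
\[
\lim_{n\to\infty}\frac n{T^\star}=\min\Bigl\{W,\frac1\gamma\Bigr\}.
\]
\end{theorem}

Thus $\gamma$ caps the speed-up, as the serial fraction does for \citet{amdahl1967}. One might hope to wait less by accepting a different output distribution, as stale proposals do. In the worst case the cost of adaptivity remains, even for a method that only has to reach the same answer.

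\begin{theorem}[inexact methods]\label{thm:inexact}
Let $n\le m$ and $j\le m$ be positive integers. There are a sampler with proposals in $\Q$ and a family of simulators, each with runtime law $F$ and each determining a hidden number, with the following properties. On every member of the family, the sampler finds the number within $n$ calls with probability at least $1/2$. Any method that also does so with probability at least $1/2$, using any number of workers and at most $m$ calls in expectation, has worst-case expected time at least
\[
\frac18\Bigl\lfloor\frac{n\,\Gamma_j}{16\,m}\Bigr\rfloor\,x_{m/j}.
\]
\end{theorem}

Maximizing over $j$ gives the term $n\Omega_m/m$ of \eqref{eq:main}, up to a factor $O(\kappa)$ and an additive $O(M_n)$.

\paragraph{Which samplers the bounds describe.} Gaussian kernels truncated to a prior box, with centers in the box and covariances bounded above and below, satisfy $q\le\Gamma\pi$ for a finite $\Gamma$ when $\pi$ is uniform. This covers the archive proposal of \citet{herold2026}, and ABC-PMC, ABC-MCMC and AMIS with such kernels. Then $\Omega_n\le\Gamma M_n$, so the efficiency tends to one whenever $WM_n/n\to0$. Even rejection ABC takes time $M_n$ to finish $n$ calls, so its efficiency tends to zero when $WM_n/n\to\infty$. The two thresholds have the same order. Moreover, each $q_i$ can be rebuilt from the committed log, so asynchrony no longer contributes to the fidelity ratio.

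Bounded density ratios are not necessary. Jensen's inequality gives $\Gamma_n\le(n\sup_q\int(q/\pi)^\alpha\pi)^{1/\alpha}$ for every $\alpha\ge1$ and every positive density $\pi$. Table~\ref{tab:classes} lists some consequences.

\begin{table}[h]
\caption{Examples. The last column gives a range in which the efficiency tends to one for a fixed bounded runtime distribution. The second row uses $\pi=\mathcal N(0,I_d)$ and $\alpha=1+\sqrt{2\log n}/r$, and the third uses $\alpha=2$.}\label{tab:classes}
\centering
\begin{tabular}{@{}lll@{}}
\toprule
Proposal class & bound on $\Gamma_n$ & workers\\
\midrule
$q\le\Gamma\pi$ & $\Gamma$ & $W\ll n/\Gamma$\\
$\mathcal N(v,I_d)$ with $|v|\le r$, in any dimension & $e^{r\sqrt{2\log n}}$ & $W\ll n\,e^{-r\sqrt{2\log n}}$\\
$\int q^2/\pi\le K$ & $\sqrt{nK}$ & $W\ll\sqrt{n/K}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Learning the stock during the run.} When the posterior is much narrower than the prior, a class fixed in advance has a large $\Gamma_n$, although a given run uses little of it. The stock can instead grow where the sampler goes. For Gaussian proposals on $\mathbb R^d$, say that $\mathcal N(v,\Sigma)$ is \emph{near} $\mathcal N(v',\Sigma')$ if $\Sigma'/2\preceq\Sigma\preceq2\Sigma'$ and $|\Sigma'^{-1/2}(v-v')|\le1$. A proposal becomes an \emph{anchor} if it is near no earlier anchor. Gaussian mixtures are included by letting the sampler choose the component first, and candidates outside the prior support count as calls of zero duration.

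\begin{proposition}[learned stock]\label{prop:learned}
Fix $\eta>0$ and put $b=WM_n/(\eta\mu)$.
\begin{enumerate}
\item[(a)] For any sampler, let $B_i=2b\max_{j\le i}q_j$ and $\widehat\Gamma=\E\int\max_{i\le n}q_i$. Then
\[
\E T\le\frac{T_{\rm seq}+2\eta n\mu}W+M_n\Bigl(2+\frac{4W\widehat\Gamma}\eta\Bigr).
\]
\item[(b)] For Gaussian proposals, let $c_d=8^{d/2}e^{1/4}$ and $B_i=2bc_d\sum\mathcal N(v',4\Sigma')$, summed over the anchors up to step $i$. With $J$ the final number of anchors,
\[
\E T\le\frac{T_{\rm seq}+\eta n\mu}W+M_n\Bigl(4+2\bigl(1+c_d/\eta\bigr)\E J\Bigr).
\]
\end{enumerate}
\end{proposition}

In (a), $\widehat\Gamma\le1+\E\sum_{i<n}\int(q_{i+1}-q_i)^+$ in any dimension. For (b), consider a sampler that contracts onto a point. Suppose that its means stay within a bounded number of standard deviations of that point, its condition numbers are bounded, and its scale lies in $[\sigma_-,\sigma_+]$. After rescaling, the proposals in each dyadic range of scales lie in one compact set, which holds a bounded number of anchors. Hence $J=O(1+\log(\sigma_+/\sigma_-))$, so the concentration of the posterior enters only through a logarithm.

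\section{Discussion}\label{sec:discussion}
The results suggest three principles for designing parallel samplers.

\emph{Design and analyze the sampler sequentially.} For $W\ll W_c$, the executor delivers the sequential output nearly $W$ times faster. Higher throughput then improves tolerance or posterior accuracy exactly as it would for a longer sequential run.

\emph{Judge scalability by the overlap of the proposals.} A sampler that adapts after every call within a bounded envelope scales better, in the worst case, than one that keeps moving to new regions.

\emph{Keep a stock wherever the sampler may go next.} A slow simulation causes no delay as long as its countdown is running. The stock is replenished as it is used, so its cost is paid once.

\section{Limitations}\label{sec:limitations}
The lower bounds are worst-case statements over a class, and a particular sampler may be easier to parallelize. A logarithmic gap remains in Theorem~\ref{thm:main} for general runtime distributions. For local proposals, $\Gamma_n$ can remain of order $n$ until $n$ is exponential in the dimension. Our bounds then give no speed-up, so they complement those of \citet{grazzi2025}. Simulations that continue the state of an earlier simulation, as in a particle filter, are outside the model.

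We ignore coordination costs, which include up to one density evaluation per pool member per step. The stock is tuned using $F$, although a poor choice affects only the time. The time bounds assume identical workers. At a hard deadline the history is a prefix of the sequential run with a random length. Almost-sure limits carry over to that prefix, but statements about a fixed $n$ need not. We report no experiments.

\section{Conclusion}\label{sec:conclusion}
A sequential sampler can be run on asynchronous workers without changing its output. The worst-case waiting is governed by the barrier cost taken pointwise in parameter space, and it is negligible on machines well below the critical size $n\mu/\Omega_n$. For constant runtimes and long runs, linear speed-up is possible on every machine size exactly when the proposal class is uniformly integrable.

\appendix

\section{Proofs}\label{app:proofs}

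\subsection{Setting and proof of Theorem~\ref{thm:exact}}
Let $\Pi_0$ be a Poisson process on $\Theta\times(0,\infty)$ with intensity $d\theta\,dh$, independent of the sampler's seed. Each point carries an independent mark $(Y,D)\sim P(\cdot\mid\theta)$. Given $\Pi_{i-1}$ and $q_i$, let $\xi_i$ be the minimum of $h/q_i(\theta)$ over $\Pi_{i-1}$, and let $(\theta_i,Y_i,D_i)$ belong to the minimizer. Form $\Pi_i$ by deleting the minimizer and lowering every other point by $\xi_iq_i(\theta)$. Let $\F_i$ be generated by the seed and $(\xi_j,\theta_j,Y_j,D_j)_{j\le i}$. The next lemma is due to \citet{popov2015}; we include the short proof.

\begin{lemma}[soft local times]\label{lem:slt}
Given $\F_{i-1}$, the variable $\xi_i$ is standard exponential and independent of $(\theta_i,Y_i,D_i)$, whose law is $q_i(\theta)\,d\theta\,P(\cdot\mid\theta)$. The process $\Pi_i$ is independent of $\F_i$ and has the law of $\Pi_0$.
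\end{lemma}
\begin{proof}
Use induction and condition on $\F_{i-1}$. On $\{q_i>0\}$, the substitution $t=h/q_i(\theta)$ turns $\Pi_{i-1}$ into a rate-one Poisson process in $t$ with independent marks of the stated law. Its first point gives the first claim. The later points, shifted by $\xi_i$, form an independent copy of that process. The points over $\{q_i=0\}$ are independent of the others and do not move.
\end{proof}

Algorithm~\ref{alg:executor} reveals this construction as it is needed. Suppose that the pool is the part of $\Pi_{i-1}$ below $B_{i-1}$, and that the rest is a Poisson process independent of everything revealed. Step 2 reveals the part below $B_i$. The points above $B_i$, ordered by $t=(h-B_i(\theta))/q_i(\theta)$, form the stream of step 3. Such a point has $h/q_i(\theta)\ge t$. Step 3 therefore stops after revealing exactly the points with $t\le\xi_i$, and the pool then contains the minimizer. After step 4 the pool is the part of $\Pi_i$ below $B_i$. By the strong Markov property of the stream, the rest is again an independent Poisson process.

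Lemma~\ref{lem:slt} now gives the law of the history. Steps 1 to 4 use only the seeds and the committed history, and each call can be given its seed when it joins the pool. Timing therefore plays no part, which proves Theorem~\ref{thm:exact}.\hfill$\square$

\paragraph{The virtual clock.} Put $S_i=\xi_1+\dots+\xi_i$, so that $\E S_n=n$. For $s\in(S_{i-1},S_i]$ write $q(s,\theta)=q_i(\theta)$, and let $\Lambda(s,\theta)=\int_0^sq(r,\theta)\,dr$ be the cumulative proposal mixture. A point $(\theta,u)$ of $\Pi_0$ has been queued by step $i$ exactly when
\begin{equation}
u\le\Lambda(S_i,\theta)+B_i(\theta).
\label{eq:queued}
\end{equation}
The $i$-th committed point has $u=\Lambda(S_i,\theta_i)$. A standard exponential $\xi$ satisfies $\E f(\xi)=\E\int_0^\xi f$. Hence, for every nonnegative $\F_{i-1}$-measurable random function $f$,
\begin{equation}
\E f(S_i,\theta_i)=\E\int_{S_{i-1}}^{S_i}\!\int f(s,\theta)\,q(s,\theta)\,d\theta\,ds .
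\label{eq:compensation}
\end{equation}

\paragraph{Runtimes.} Let $\varphi(y)=\E(\Delta-y)^+$, a convex nonincreasing function with $\varphi(\infty)=0$. For integers $n\ge1$ and real $r\ge1$,
\begin{equation}
n\,\varphi(2M_n)\le2M_n,\qquad M_n\ge\tfrac12\min\{1,n/r\}\,x_r .
\label{eq:runtime}
\end{equation}
For the first inequality, put $y=2M_n$ and sum over the disjoint events that only $\Delta_i$ exceeds $y$. This gives $M_n\ge n\varphi(y)\Prob(\max_{i<n}\Delta_i\le y)\ge n\varphi(y)/2$ by Markov's inequality. The second follows from $\Prob(\max_i\Delta_i\ge x_r)\ge1-e^{-n/r}$. Successive conditioning gives $\Prob(\max_{i\le n}D_i\le y)\ge\Prob(\Delta\le y)^n$, so $\E\max_{i\le n}D_i\le M_n$. Finally, $x_{1/U}$ has law $F$ when $U$ is uniform on $(0,1)$.

\subsection{Proof of Proposition~\ref{prop:time}}
Let $o_i\le i$ be the step at which the $i$-th committed call was queued. A \emph{chain} is a set of indices whose integer intervals $[o_i,i]$ are pairwise disjoint. Let $L$ be the largest value of $\sum_iD_i$ over chains in $\{1,\dots,n\}$.

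\begin{lemma}[work and chains]\label{lem:chain}
For every stock, $\E T\le\bigl(T_{\rm seq}+\mu\,\E\int B_n\bigr)/W+\E L$.
\end{lemma}
\begin{proof}
Let $I_i$ be the total time before the $i$-th commit during which some worker is idle, with $I_0=0$. The $i$-th committed call is queued at the moment of commit $o_i-1$, and no worker is idle while it waits in the queue. It is committed when it finishes or at commit $i-1$, whichever is later. Hence $I_i\le\max\{I_{i-1},\,I_{o_i-1}+D_i\}$, and induction gives $I_n\le L$. During the remaining time $T-I_n$ all workers are busy, so $W(T-I_n)$ is at most the total duration of the queued calls. These are the $n$ committed calls and the points of $\Pi_n$ below $B_n$. By Lemma~\ref{lem:slt}, the latter have expected total duration at most $\mu\,\E\int B_n$.
\end{proof}

Call step $e$ a \emph{restock} if $e=1$ or $g_e\ne g_{e-1}$. The clock values $S_{e-1}$ of the restocks cut $(0,S_n]$ into $J$ \emph{epochs} of constant stock. For $s$ in an epoch that starts at $s_0$ and has stock $B$, define
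\[
\ell(s,\theta)=\min\bigl\{l\in[0,s-s_0]:\Lambda(s,\theta)-\Lambda(s-l,\theta)\ge B(\theta)\bigr\}.
\]
At most $J$ members of a chain have a restock in $[o_i,i]$, and they contribute at most $Z$. For any other member, steps $o_i-1$ and $i$ lie in the same epoch. Since the call was not queued by step $o_i-1$, \eqref{eq:queued} gives $\ell(S_i,\theta_i)\le S_i-S_{o_i-1}$. These differences sum to at most $S_n$ along a chain, so
\begin{equation}
L\le Z+\delta S_n+\sum_{i\le n}\bigl(D_i-\delta\ell(S_i,\theta_i)\bigr)^+ .
\label{eq:chain}
\end{equation}
During step $i$, the function $\ell$ is determined by $\F_{i-1}$. By Assumption~\ref{ass:sim} and \eqref{eq:compensation}, the expectation of the last sum is at most
\begin{equation}
\E\int\!\!\int_0^{S_n}q(s,\theta)\,\varphi\bigl(\delta\ell(s,\theta)\bigr)\,ds\,d\theta .
\label{eq:excess}
\end{equation}

We now remove the dependence on the proposal path. Fix $\theta$ and an epoch with stock $B=g/\delta$, and drop $\theta$ from the notation. With both integrals taken over the part of the epoch where $q>0$, we claim that
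\begin{equation}
\int q(s)\,\varphi\bigl(\delta\ell(s)\bigr)\,ds\le\int q(r)\,\varphi\bigl(g/q(r)\bigr)\,dr .
\label{eq:jensen}
\end{equation}
If $B=0$, the two sides are equal. Otherwise, whenever $\ell(s)<\infty$, the measure $q(r)\,dr/B$ on $[s-\ell(s),s]$ is a probability measure. Under it, $g/q(r)$ has mean at most $\delta\ell(s)$. Since $\varphi$ is convex and nonincreasing,
\[
\varphi\bigl(\delta\ell(s)\bigr)\le\frac1B\int\mathbf 1\{r\le s,\ \Lambda(s)-\Lambda(r)\le B\}\,q(r)\,\varphi\bigl(g/q(r)\bigr)\,dr .
\]
This also holds when $\ell(s)=\infty$. Integrate it against $q(s)\,ds$. For each $r$, the indicator integrates to at most $B$, which proves \eqref{eq:jensen}.

Since $q\,\varphi(g/q)=\E(\Delta q-g)^+$, the quantity \eqref{eq:excess} is at most $\E\sum_i\xi_i\Phi(q_i,g_i)=\E\sum_i\Phi(q_i,g_i)$. Combining this with \eqref{eq:chain} and Lemma~\ref{lem:chain} proves \eqref{eq:time}. For a constant stock, $Z=\max_iD_i$.\hfill$\square$

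\subsection{Upper bounds on \texorpdfstring{$T^\star$}{T*} in Theorem~\ref{thm:main} and Corollary~\ref{cor:critical}}

\begin{lemma}[a stock for the whole class]\label{lem:greedy}
For every $m$ there is $g\ge0$ with $\int g\le\Omega_m$ and $\sup_{q\in\Q}\Phi(q,g)\le2\Omega_m/m$.
\end{lemma}
\begin{proof}
Put $X_0=0$. For $i=1,\dots,m$, choose a nonrandom $p_i\in\Q$ that attains at least half of $\sup_q\E\int(\Delta_iq-X_{i-1})^+$, and set $X_i=\max\{X_{i-1},\Delta_ip_i\}$. Sum the increments and use $X_{i-1}\le X_m$. With $\Delta$ independent of $X_m$,
\[
\Omega_m\ge\E\int X_m\ge\frac m2\,\sup_{q\in\Q}\E\int(\Delta q-X_m)^+ .
\]
Take $g=\E X_m$ and apply Jensen's inequality to $X_m$.
\end{proof}

Insert this $g$ into \eqref{eq:time}. With $m\ge n$ and $\delta=\Omega_m/m$, we get $\E T\le2m\mu/W+3n\Omega_m/m+M_n$, so $T^\star\le3\Psi$. With $m=n$ and $\delta=\sqrt{\mu\Omega_n/(nW)}$, we get
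\[
\E T\le\frac{T_{\rm seq}}W+2\sqrt{\frac{n\mu\,\Omega_n}W}+3\Omega_n ,
\]
which gives the first inequality of Corollary~\ref{cor:critical}.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:inexact}}
The hard instance hides a path through cells of the parameter space. A cell can be read only by a rare and slow call, and reading a large share of the cells in advance takes too many calls.

\paragraph{The instance.} Let $A_1,\dots,A_K$ be disjoint measurable sets, and let $q^1,\dots,q^K\in\Q$ have masses $w_a=\int_{A_a}q^a\ge w>0$. Fix $\lambda\in(0,w]$ and an integer $H\ge1$. Put
\[
G=\sum_aw_a,\qquad \nu(a)=w_a/G,\qquad x=x_{w/\lambda}.
\]
Let $R(a,l,l')$, for $a\le K$ and $1\le l<l'\le H+1$, be independent and uniform on $[0,1)$. Let $\psi$ map the uniform distribution to $\nu$. Starting from $a_1=1$, define
\[
V_{l'}=\sum_{l<l'}R(a_l,l,l')\bmod1,\qquad a_{l'}=\psi(V_{l'})\qquad(2\le l'\le H+1).
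\]
The hidden number is $V_{H+1}$. The simulator indexed by $R$ draws a uniform $U$ and runs for time $x_{1/U}$. If $\theta\in A_a$ and $U\le\lambda/w_a$, the call is \emph{revealing} and returns the block $R(a,\cdot,\cdot)$. Otherwise it returns a blank. Durations have law $F$, and every revealing call lasts at least $x$.

In stage $l$, the sampler draws from $q^{a_l}$ until it makes a revealing call in $A_{a_l}$, and then computes $V_{l+1}$. Each call ends the stage with probability $\lambda$. For every $R$, the sampler thus finds $V_{H+1}$ within $n$ calls with probability $\Prob(\mathrm{Bin}(n,\lambda)\ge H)$. It draws any remaining candidates from $q^1$.

\begin{lemma}[no shortcut]\label{lem:pointer}
Suppose that a method, on average over $R$, makes at most $m$ calls in expectation and returns $V_{H+1}$ with probability at least $\sigma$. Then, for every $\eta\in(0,1)$, its expected time is at least
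\[
x\,H\,(1-\eta)\Bigl(\sigma-\frac{m\lambda}{\eta\,G}\Bigr).
\]
\end{lemma}
\begin{proof}
We may assume that $x>0$ and that the method's running time $T$ is finite almost surely. Let $C_r$ be the set of cells in which a revealing call starts before time $rx$, so that $C_0=\emptyset$. Let $\G_r$ be generated by the method's seed, the sequence of uniforms used by successive calls, and the blocks of the cells in $C_r$. A revealing call that starts at or after $rx$ does not finish before $(r+1)x$. Everything the method does before $(r+1)x$ is therefore determined by $\G_r$. In particular, $C_{r+1}$ is $\G_r$-measurable, $\tau=\lfloor T/x\rfloor$ is a stopping time, and the answer is $\G_\tau$-measurable. By induction, the blocks outside $C_r$ are independent and uniform given $\G_r$.

Let $l_r$ be the first $l\le H$ with $a_l\notin C_r$, or $H+1$ if there is none. Both $l_r$ and $a_{l_r}$ are $\G_r$-measurable. Suppose that $l=l_r\le H$. Condition on $\G_r$ and on all entries of $R$ outside the row $R(a_l,l,\cdot)$. For $l'>l$, the variable $V_{l'}$ is the uniform entry $R(a_l,l,l')$ shifted by a function of $V_{l+1},\dots,V_{l'-1}$. Hence $V_{l+1},\dots,V_{H+1}$ are independent and uniform given $\G_r$.

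This has two consequences. First, almost surely a correct answer requires $l_\tau=H+1$. Second, $l_{r+1}-l_r>t$ requires $a_{l_r+1},\dots,a_{l_r+t}\in C_{r+1}$, so
\[
\E[\,l_{r+1}-l_r\mid\G_r\,]\le\frac1{1-\nu(C_{r+1})}.
\]
Multiply by the indicator of $\{r<\tau,\ \nu(C_{r+1})\le\eta\}\in\G_r$ and sum over $r$. Since $l_0=1$,
\[
H\,\Prob\bigl(\text{correct},\ \nu(C_\tau)\le\eta\bigr)\le\frac{\E\tau}{1-\eta}\le\frac{\E T}{x(1-\eta)}.
\]
A call in $A_a$ is revealing with probability $\lambda/w_a$, and then adds at most $w_a/G$ to the $\nu$-mass of the revealed cells. Thus $\E\nu(C_\tau)\le m\lambda/G$, and Markov's inequality finishes the proof.
\end{proof}

For the theorem, choose $q^1,\dots,q^j\in\Q$ with $\int\max_aq^a\ge\frac34\Gamma_j$. Let $A_a$ be the set where $a$ is the first index attaining the maximum. Discard the cells with $w_a<w:=\Gamma_j/(4j)$ and relabel the others, so that $G\ge\Gamma_j/2$. Take $\lambda=\Gamma_j/(16m)$ and $H=\lfloor n\lambda\rfloor$; if $H=0$, the bound is trivial. Then $w/\lambda\ge m/j$, so $x\ge x_{m/j}$, and $m\lambda/G\le1/8$. A binomial variable reaches the integer part of its mean with probability at least $1/2$ \citep{kaas1980}, so the sampler succeeds as claimed. Lemma~\ref{lem:pointer} with $\sigma=\eta=1/2$ gives the bound $xH/8$ on average over $R$, and hence in the worst case.\hfill$\square$

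\subsection{Lower bounds on \texorpdfstring{$T^\star$}{T*} in Theorem~\ref{thm:main} and Corollary~\ref{cor:critical}}
Put $\omega_m=\max_{j\le m}\Gamma_jx_{m/j}$.

\begin{lemma}[reduction to one scale]\label{lem:scale}
For every $m$, $\Omega_m\le eM_m+\kappa\,\omega_m$ with $\kappa=2\log_2(2m)$. In cases (a) and (b) of Theorem~\ref{thm:main}, the same holds with the values of $\kappa$ given there.
\end{lemma}
\begin{proof}
Write $\Delta_i=x_{1/U_i}$, and bound the maximum in \eqref{eq:omega} by a sum over groups of indices. The indices with $U_i\le1/m$ contribute at most $m\,\E[\Delta_1;U_1\le1/m]$. This is at most $eM_m$, because the other $m-1$ uniforms all exceed $1/m$ with probability at least $1/e$. For each power of two $j<m$, consider the indices with $j/m<U_i\le2j/m$. Their runtimes are at most $x_{m/j}$, and their number $N$ has mean at most $j$. Subadditivity gives $\Gamma_N\le(1+N/j)\Gamma_j$, so this group contributes at most $2\omega_m$. There are at most $\log_2(2m)$ such groups.

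In case (a), $\Omega_m\le b\,\Gamma_m$ and $\omega_m\ge\Gamma_mx_1\ge a\,\Gamma_m$. In case (b), we may assume $m\ge2$, since $\Omega_1=M_1$. Put $j=\min\{\Gamma,\lfloor m/2\rfloor\}$ and $r=\lfloor m/j\rfloor\ge2$. Splitting $\Theta$ into $\Gamma$ sets of equal prior mass shows that $\Gamma_j=j$. Also $\Gamma_m\le\min\{\Gamma,m\}\le3j$ and $m/r\le2j$. For every $y\ge0$ we have $\Omega_m\le y\,\Gamma_m+m\varphi(y)$. With $y=2M_r$ and \eqref{eq:runtime}, this gives $\Omega_m\le10jM_r\le10c\,\omega_m$.
\end{proof}

In every case $\kappa\ge1$. Take any executor, and let $t$ be its worst expected time. On the simulator with $D\sim F$ and $Y=D$, the listed calls have independent durations with law $F$, and all of them have finished. Hence
\begin{equation}
t\ge n\mu/W\qquad\text{and}\qquad t\ge M_n .
\label{eq:trivial}
\end{equation}
We show that $\Psi\le270\kappa t$ and $n\mu\Omega_n/W\le1834\kappa t^2$, which are the two remaining claims. If $t\ge n\mu/4$, both follow from $\Psi\le3n\mu$ and $\Omega_n\le n\mu$.

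Suppose that $t<n\mu/4$. By \eqref{eq:runtime} and \eqref{eq:trivial}, $\varphi(2t)\le2t/n<\mu/2$, so $\E\min\{\Delta,2t\}\ge\mu/2$. Consider a simulator whose durations have law $F$ at every $\theta$. On each worker, all calls but the last finish by time $T$, so their truncated durations $\min\{D,2t\}$ and that of the last call sum to at most $T+2t$. Each duration is independent of the decision to start the call. By Wald's identity, the expected number of calls is at most $6Wt/\mu$. Put $m=\lceil6Wt/\mu\rceil$. Then $n\le m\le7Wt/\mu\le2nW$.

Fix $j\le m$. On the instance of Theorem~\ref{thm:inexact}, the executor's list determines the hidden number with probability at least $1/2$. If $n\Gamma_j\ge16m$, that theorem gives $(n/m)\Gamma_jx_{m/j}\le256t$. Otherwise $(n/m)\Gamma_j\le16\min\{1,nj/m\}$, and \eqref{eq:runtime} gives $(n/m)\Gamma_jx_{m/j}\le32M_n\le32t$. Thus $n\omega_m/m\le256t$. Subadditivity gives $nM_m/m\le2M_n$, so by Lemma~\ref{lem:scale},
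\[
\frac nm\,\Omega_m\le262\,\kappa\,t,\qquad \frac{m\mu}W\le7t .
\]
Adding these bounds to $M_n\le t$ gives the first claim. Multiplying them and using $\Omega_n\le\Omega_m$ gives the second.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:amdahl}}
We show that $T^\star/n\to\max\{\gamma,1/W\}$.

\paragraph{Lower bound.} By \eqref{eq:trivial}, it remains to show $\liminf T^\star/n\ge\gamma$ when $\gamma>0$. Fix $\varepsilon\in(0,\gamma/2)$. Since $T^\star\le n$, we need only consider executors with worst expected time at most $2n$. They make at most $m=W(2n+1)$ calls in expectation. Let $K=\lceil m/\varepsilon^2\rceil$. For $a=1,\dots,K$, put $f_a=(K/\varepsilon)\sum_{a'<a}q^{a'}$ and use the definition of $\gamma$ to choose $q^a\in\Q$ with $\int(q^a-f_a)^+\ge\gamma-\varepsilon$. The set $E_a=\{q^a>f_a\}$ has mass at least $\gamma-\varepsilon$ under $q^a$, and at most $\varepsilon/K$ under each earlier proposal. The disjoint cells $A_a=E_a\setminus\bigcup_{a'>a}E_{a'}$ therefore have $w_a\ge\gamma-2\varepsilon$.

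Apply Lemma~\ref{lem:pointer} with $w=\lambda=\gamma-2\varepsilon$, $\eta=\varepsilon$ and $H=\lfloor(1-\varepsilon)n\lambda\rfloor$. Here $x=1$, $m\lambda/(\eta G)\le\varepsilon$ and $\sigma=\Prob(\mathrm{Bin}(n,\lambda)\ge H)\to1$. Hence $\liminf T^\star/n\ge(1-\varepsilon)^3(\gamma-2\varepsilon)$. Let $\varepsilon\to0$.

\paragraph{Upper bound.} We use Algorithm~\ref{alg:executor} with a schedule that does routine work while the sampler waits. Fix $\varepsilon\in(0,1)$ and an integrable $g\ge0$ with $\sup_q\int(q-g)^+\le\gamma+\varepsilon$. Choose $p=\lceil1/\varepsilon\rceil$ lengths with $N_1\ge\varepsilon^{-2}$ and $\varepsilon N_{l+1}\ge2N_l$. Use the constant stock $B=N_pg$, and draw $N$ uniformly from these lengths. For the analysis, continue the sampler beyond step $n$ with any proposal in $\Q$.

Cut the virtual clock into windows $((k-1)N,kN]$. A point $(\theta,u)$ \emph{enters} at the first $s$ with $\Lambda(s,\theta)+B(\theta)\ge u$ and \emph{expires} at the first $s$ with $\Lambda(s,\theta)\ge u$. Apart from the initial stock, entries form a rate-one Poisson process, and so do expiries. Let $e_k$ count the entries in window $k$. Among the points that expire in window $k$, let $v_k$ count those that entered in window $k$, and $z_k$ those that entered in window $k-1$. Put $e_0=v_0=z_1=0$.

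First simulate the initial stock, at an expected cost that does not depend on $n$. Then run phases $k=1,\dots,\lceil n/N\rceil$. Phase $k$ commits the points that expire in window $k$, and finishes the points that entered in window $k-1$. In each time unit, one worker runs the call for which the sampler is waiting, if that call expires in window $k$. All other workers run points that entered in window $k-1$. Earlier entries are already finished, so the sampler waits for at most $v_k+z_k$ time units. If the phase lasts longer than the sampler waits, all workers are busy except possibly in the last unit. The phase runs $e_{k-1}-v_{k-1}+v_k$ calls, so its length is at most
\begin{equation}
1+z_k+\max\Bigl\{v_k,\frac{e_{k-1}-v_{k-1}+v_k}W\Bigr\}
\le1+z_k+\max\Bigl\{v_k,v_{k-1},\frac{e_{k-1}}W\Bigr\}+\frac{v_k-v_{k-1}}W .
\label{eq:phase}
\end{equation}
The inequality holds because $v_k-(v_k-v_{k-1})/W$ is a convex combination of $v_k$ and $v_{k-1}$. The last term telescopes to a sum with expectation at most $N$.

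By Lemma~\ref{lem:slt}, expiries have intensity $q(s,\theta)\,d\theta\,ds$. The compensator of $v_k$ is therefore
\[
\int\bigl(\Lambda(kN,\theta)-\Lambda((k-1)N,\theta)-B(\theta)\bigr)^+d\theta
\le\int_{(k-1)N}^{kN}\int\bigl(q(s,\theta)-g(\theta)\bigr)^+d\theta\,ds\le(\gamma+\varepsilon)N,
\]
where we used $B\ge Ng$. The difference between $v_k$ and its compensator has second moment at most $N$, as does $e_k-N$. Given $N$, the maximum on the right of \eqref{eq:phase} thus has expectation at most $N\max\{\gamma+\varepsilon,1/W\}+3\sqrt N$, and $\sqrt N\le\varepsilon N$.

A point counted by $z_k$ either expires in the first $\varepsilon N$ units of its window, or spends a clock time in $(\varepsilon N,2N]$ in the pool. Points of the first kind number at most $\varepsilon N$ per window in expectation. The clock time a point spends in the pool does not depend on $N$, and the intervals $(\varepsilon N_l,2N_l]$ are disjoint. Each point is therefore of the second kind with probability at most $1/p\le\varepsilon$. Hence $\E\sum_kz_k\le2\varepsilon(n+N_p)$.

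After the last phase the clock has reached at least $n$, so at most $\sqrt n$ steps remain in expectation. Run them one at a time. Summing \eqref{eq:phase} gives $\E T\le n(\max\{\gamma,1/W\}+7\varepsilon)+o(n)$, uniformly over samplers and simulators. Let $\varepsilon\to0$.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:learned}}
\emph{(a)} Put $\hat q(s,\theta)=\sup_{0<r\le s}q(r,\theta)$, with $\hat q=0$ for $s\le0$. Call index $i$ \emph{short} if $S_i-S_{o_i-1}<b$. A chain has at most $S_n/b$ members that are not short. Writing $D_i\le2M_n+(D_i-2M_n)^+$ and using \eqref{eq:runtime}, they contribute at most $2M_n(n/b+1)$ to $\E L$.

If $i$ is short, then $\hat q(S_i,\theta_i)>2\hat q(S_i-b,\theta_i)$. This is clear when $S_i\le b$. Otherwise the call was not queued by the step containing the clock value $S_i-b$, so \eqref{eq:queued} gives
\[
2b\,\hat q(S_i-b,\theta_i)<\Lambda(S_i,\theta_i)-\Lambda(S_i-b,\theta_i)\le b\,\hat q(S_i,\theta_i).
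\]
Wherever $\hat q(s,\theta)>2\hat q(s-b,\theta)$, we have $q(s,\theta)\le2(\hat q(s,\theta)-\hat q(s-b,\theta))$. By \eqref{eq:compensation}, the expected total duration of the short calls is at most
\[
2\mu\,\E\int\!\!\int_0^{S_n}\bigl(\hat q(s,\theta)-\hat q(s-b,\theta)\bigr)\,ds\,d\theta\le2\mu b\,\widehat\Gamma .
\]
Lemma~\ref{lem:chain} now gives $\E T\le T_{\rm seq}/W+4\mu b\widehat\Gamma+2M_n(n/b+1)$, which is the stated bound.

\emph{(b)} Let $\mathcal N(v,\Sigma)$ be near an anchor, and change coordinates so that the anchor is $\mathcal N(0,I)$. Since $|\theta-v|^2\ge|\theta|^2/2-1$,
\[
\mathcal N(\theta;v,\Sigma)\le2^{d/2}\,\mathcal N(0;0,I)\,e^{-|\theta-v|^2/4}\le c_d\,\mathcal N(\theta;0,4I).
\]
Every proposal is near an anchor, possibly itself. With $\delta=\eta\mu/W$ and $g_i=\delta B_i$, we therefore have $g_i\ge2M_nq_i$ and $\int g_n=2M_nc_dJ$. The restocks are the steps that create anchors. By \eqref{eq:runtime}, $\sum_i\Phi(q_i,g_i)\le n\varphi(2M_n)\le2M_n$ and $\E Z\le2M_n\E J+2M_n$. Substituting into \eqref{eq:time} completes the proof.\hfill$\square$

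\end{document}
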